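# Convex Coradiant Sets with Isometric Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banach asked whether a norm must be Euclidean when all subspaces of a given finite dimension are isometric. We solve the corresponding problem for concave gauges. Let $C$ be a proper closed convex coradiant set with nonempty interior in a real normed space $X$, and let $2\le k<\dim X$. We determine when the sections of $C$ by the $k$-dimensional subspaces which meet its interior are all linearly equivalent. For $k\ge3$ the solutions are the halfspaces and the sets with gauge $Q^\alpha\ell^{1-2\alpha}$, where $Q$ is a Lorentz form, $\ell$ is a strictly positive linear functional and $0\le\alpha\le1$. For $k=2$ there are two further families: truncated cones, and the sets whose gauge is the cube root of a strictly hyperbolic cubic form. In finite dimension exactly two solutions, up to linear equivalence, have a continuous concave cogauge.

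*Keywords:* Convex coradiant sets, concave gauge, cogauge, isometric subspaces, Lorentz cone, hyperbolic polynomials

*2020 Mathematics Subject Classification:* 52A20, 52A07, 46B04

## 1. Introduction

A proper subset $C$ of a real normed space $X$ is *coradiant* if $0\notin C$ and $tC\subseteq C$ for all $t\ge1$. If $C$ is also closed and convex, it is described by its concave gauge $\varphi_C$, a superlinear function on the cone $K=\operatorname{cl}\operatorname{cone}C$, much as a unit ball is described by its norm. In this paper we classify those sets, with nonempty interior, whose sections of a given dimension are all alike.

Concave gauges were studied by Barbara and Crouzeix [3]. They are the antinorms of Protasov [15], and the corresponding sets are the pseudo-cones of Schneider [17]. Zaffaroni [21] compares the theory of these sets with that of convex sets containing the origin. He proves that $\varphi_C$ extends to a continuous superlinear cogauge of $C$ exactly when the origin is interior to the outer kernel of $C$. One of his examples shows that the hyperbola $x_1x_2\ge1$, the obvious counterpart of the Euclidean disc, has no such cogauge. This leads one to ask which coradiant sets really play the part of Euclidean balls, and whether any of them has a continuous concave cogauge.

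For norms the classical test is due to Banach [2]: if all $k$-dimensional subspaces of $X$ are isometric, where $2\le k<\dim X$, does the norm come from an inner product? Positive answers were given by Auerbach, Mazur and Ulam [1] for $k=2$, by Dvoretzky [8] in infinite dimension, and by Gromov [10] when $k$ is even or $\dim X\ge k+2$. Further cases are settled in [5, 12] and local versions in [11, 13]. A solution of the remaining cases has been announced in [14]. We have not found the question for concave gauges in the literature.

Our purpose is to answer that question for every $k$ and every $X$. Suppose that $\operatorname{int}C\neq\emptyset$ and consider the $k$-dimensional subspaces which meet $\operatorname{int}C$, where $2\le k<\dim X$. Theorem 6.1 states that the corresponding sections are all linearly equivalent if and only if one of the following holds:

* $C$ is a halfspace;
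* $K$ is the cone of a Lorentz form $Q$ and $\varphi_C=Q^\alpha\ell^{1-2\alpha}$, where $0\le\alpha\le1$ and $\ell$ is linear and positive on $K\setminus\{0\}$;
* $k=2$ and $\varphi_C$ is linear and positive on $K\setminus\{0\}$;
* $k=2$, $\varphi_C^3$ is a strictly hyperbolic cubic form, and $\operatorname{int}K$ is its hyperbolicity cone.

The expected answer $\sqrt Q$ is thus only the midpoint of a family. Apart from halfspaces, only the endpoint $\alpha=1$ can have a continuous concave cogauge.

The sections are unbounded, their symmetry groups need not be compact, and a limit of equivalent sections need not be equivalent to them. After the preliminaries of Section 2, we show in Section 3 that the equivalences can nevertheless be chosen continuously. For $k\ge3$ we deduce that a given interior ray of a model section can be placed on every ray close enough to the boundary of $K$. In Section 4 this determines first the cone and then the gauge. Section 5 treats plane sections by an algebraic method. Section 6 contains the classification and its consequences.

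Several tools are borrowed. The principal bundle and the vector field argument of Section 3 follow Gromov [10]. Pulling the bundle back by a map of nonzero degree is a device of [14], which we cite from memory and on whose results we do not rely. The rescaling in Proposition 4.1 goes back to Benzécri [4]. Quadratic tangent vector fields are used in [11, 12], and the power sums of Theorem 5.2 are familiar from converses of Abel's theorem, as in Wood [20].

We write $\operatorname{cl}$, $\operatorname{int}$, $\operatorname{bd}$ and $\operatorname{conv}$ for closure, interior, boundary and convex hull, $X'$ for the topological dual, and $[f\ge c]$ for a superlevel set. A *form* is a homogeneous polynomial. The symmetric bilinear form of a quadratic form $Q$ is denoted by $Q(\cdot,\cdot)$, and $|\cdot|$ is the Euclidean norm.

## 2. Preliminaries on gauges and sections

Throughout, $C\subseteq X$ is proper, closed, convex and coradiant, with $\operatorname{int}C\ne\emptyset$. We recall from [21, Section 2] that $K=\operatorname{cl}\operatorname{cone}C$ is the recession cone of $C$, and that on $K$ the concave gauge is

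$$\varphi(x)=\varphi_C(x)=\sup\{\lambda>0:x\in\lambda C\},\qquad \sup\emptyset=0 .$$

It is superlinear and upper semicontinuous on $K$. On $\operatorname{int}K$ it is positive and continuous, and its values there determine $C$.

**Definition 2.1.** A finite-dimensional subspace $E\subseteq X$ is *admissible* if it meets $\operatorname{int}C$, or equivalently $\operatorname{int}K$. An *isometry* between two coradiant sets is a linear bijection of the ambient spaces which maps one set onto the other. The set $C$ is *$k$-uniform* if its sections by admissible subspaces of dimension $k$ are all isometric.

An admissible section $C\cap E$ has cone $K\cap E$ and gauge $\varphi|_E$. Isometries preserve cones and gauges.

A *Lorentz form* is a continuous quadratic form $Q$ such that, for some $e$, we have $Q(e)>0$ and $Q$ is negative definite on $[Q(e,\cdot)=0]$. The set $[Q\ge0]\cap[Q(e,\cdot)\ge0]$ is a *Lorentz cone*. It determines $Q$ up to a positive factor.

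A continuous cubic form $P$ is *strictly hyperbolic* with respect to $e$ if $P(e)>0$ and $t\mapsto P(x-te)$ has three distinct real roots for each $x\notin\mathbb Re$. Its *hyperbolicity cone* is the set of those $x$ for which all roots are positive. This cone is open and convex, $P^{1/3}$ is concave on it, and the roots remain real if $e$ is replaced by any other point of it [9]. The multiplicity of the root $0$ is not changed by this replacement [16], so that strict hyperbolicity is preserved too. We apply these facts in finite-dimensional subspaces containing $e$.

**Definition 2.2.** The set $C$ is

(a) of *quadratic type*, with exponent $\alpha\in[0,1]$, if $K$ is a cone of a Lorentz form $Q$ and $\varphi=Q^\alpha\ell^{1-2\alpha}$ on $\operatorname{int}K$, for some $\ell\in X'$ positive on $K\setminus\{0\}$;

(b) of *linear type* if $\varphi=\ell$ on $K$, for some $\ell\in X'$ positive on $K\setminus\{0\}$;

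(c) of *cubic type* if $\operatorname{int}K$ is the hyperbolicity cone of a strictly hyperbolic cubic form $P$ and $\varphi=P^{1/3}$ on it.

In finite dimension, suitable coordinates $x=(x_0,x')$ bring a gauge of quadratic type to the form

$$\varphi(x)=x_0^{1-2\alpha}\,(x_0^2-|x'|^2)^\alpha,\qquad x_0>|x'|. \tag{1}$$

This is a weighted geometric mean of $x_0$ and $x_0-|x'|^2/x_0$, so it is concave for all $\alpha\in[0,1]$. The exponent is the order of vanishing of $\varphi$ on $\operatorname{bd}K$, hence it is invariant under isometries. Examples of cubic type are given by $P(x)=x_0(x_0^2-|x'|^2)+\varepsilon x_1^3$ with $27\varepsilon^2<4$.

In the plane, (1) is isometric to

$$\psi_\alpha(s,t)=(st)^\alpha(s+t)^{1-2\alpha},\qquad s,t>0 .$$

**Proposition 2.3.** *Halfspaces and sets of quadratic type are $k$-uniform for every $k$. Sets of linear or cubic type are $2$-uniform, and their admissible plane sections have gauge isometric to $\psi_0$ or $\psi_{1/3}$, respectively.*

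**Proof.** The claim for halfspaces is clear. An admissible section of a set of quadratic type is of quadratic type with the same exponent, so it has the form (1).

In an admissible plane choose coordinates such that the cone is the positive quadrant. A gauge of linear type becomes $as+bt$, with $a,b>0$. A strictly hyperbolic cubic becomes a product of three pairwise independent linear forms which vanishes on both edges and is positive between them. It therefore equals $st(as+bt)$, with $a,b>0$. In both cases it remains to rescale $s$ and $t$. □

**Lemma 2.4.** *If $C$ is $k$-uniform, with $2\le k<\dim X$, then $C$ is a halfspace or $K$ contains no line.*

**Proof.** Let $N=K\cap(-K)$, so that $C+N=C$. If $N$ has codimension one, $C$ is a halfspace. Otherwise suppose $0\ne v\in N$, and take $e\in\operatorname{int}K$ and $w\notin N+\mathbb Re$. Let $Y$ be a subspace of dimension $k+1$ containing $e,v,w$. One hyperplane of $Y$ contains $(N\cap Y)+\mathbb Re$, and another contains $e$ but not $v$. The two sections have lineality spaces of different dimensions, a contradiction. □

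**Lemma 2.5.** *Suppose that $f:\operatorname{int}K\to\mathbb R$ agrees on each admissible plane with a form of degree $j$. Then $f$ extends to a form of degree $j$ on $X$, which is continuous if $f$ is bounded near some point.*

**Proof.** The function $f$ is a polynomial of degree at most $j$ along every segment. In an admissible subspace, Lagrange interpolation in each variable shows that $f$ is a polynomial on a small box. The equality propagates along the segments issuing from the box, and the polynomial is homogeneous. These polynomials are compatible, so they define a form on $X$. By polarization, a form which is bounded on a ball is continuous. □

## 3. Continuous families of isometries

In Sections 3, 4 and 5 we assume that $C$ is $k$-uniform, that $\dim X=k+1$, and that $K$ contains no line. Put $m=k-1$.

Choose coordinates such that $K$ is the cone over $\{1\}\times B$, where $B\subseteq\mathbb R^{m+1}$ is a convex body with $0\in\operatorname{int}B$ and support function $h$. For $y\in K\setminus\{0\}$, let $[y]$ be the corresponding point of $B$. The oriented admissible hyperplanes are

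$$E(\theta,p)=\{(y_0,y'):\langle y',\theta\rangle=p\,y_0\},$$

with parameters in

$$U=\{(\theta,p)\in S^m\times\mathbb R:-h(-\theta)<p<h(\theta)\}.$$

Fix a copy $M\subseteq V=\mathbb R^k$ of the common section, with cone $L$ and gauge $\psi$. Its isometries form a closed subgroup $G$ of $GL(V)$. An *embedding over* $z\in U$ is an isometry $A:V\to E(z)$ of $M$ onto $C\cap E(z)$.

**Proposition 3.1.** *Each $z_0\in U$ has a neighbourhood on which there is a Lipschitz map $z\mapsto A(z)$ such that $A(z)$ is an embedding over $z$.*

**Proof.** Take a smooth family of isomorphisms $J(z):V\to E(z)$ such that $J(z_0)$ is an embedding, and put $M_z=J(z)^{-1}(C)$.

We first check that $z\mapsto 1_{M_z}\in L^1(D)$ is Lipschitz near $z_0$ for every large ball $D$. The signed distance $\delta$ from $\operatorname{bd}C$, negative inside $C$, is convex and Lipschitz. There is $\bar x\in D$ with $\delta(J(z)\bar x)\le-c<0$ for $z$ near $z_0$. If $x\in M_z\cap D$, then $\delta(J(z')x)\le O(|z-z'|)$. Moving $x$ towards $\bar x$ by $O(|z-z'|)$ therefore gives a point of $M_{z'}\cap D$. So these convex bodies vary in a Lipschitz way in the Hausdorff metric, and hence in measure.

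For $\eta\in C_c^\infty(V)$, the integral

$$\int_{gM}\eta=\int_M\eta(gx)\,|\det g|\,dx$$

is smooth in $g\in GL(V)$. Suppose that its derivative at the identity in a direction $Z$ vanishes for all $\eta$. Applying this to $|\det e^{\varepsilon Z}|\,\eta\circ e^{\varepsilon Z}$, we find that $\int_{e^{\varepsilon Z}M}\eta$ does not depend on $\varepsilon$. Thus $Z$ lies in the Lie algebra of $G$.

Let $r=k^2-\dim G$. We can now choose $\eta_1,\dots,\eta_r$ such that, with $\Phi(N)=(\int_N\eta_i)_{i\le r}$, the map $g\mapsto\Phi(gM)$ has rank $r$ at the identity. The implicit function theorem with a Lipschitz parameter gives a Lipschitz map $g(z)$, on a connected neighbourhood of $z_0$, such that $g(z_0)=I$,

$$\Phi(g(z)M_z)=\Phi(M),$$

and $g\mapsto\Phi(gM_z)$ has rank $r$ at $g(z)$.

By uniformity, $g(z)M_z=\gamma_zM$ for some $\gamma_z\in GL(V)$. Consider the smooth map $\gamma G\mapsto\Phi(\gamma M)$ from the $r$-dimensional manifold $GL(V)/G$ to $\mathbb R^r$. Each $\gamma_zG$ is a regular point in the fibre over $\Phi(M)$. Such points are isolated in the fibre, so there are only countably many. The continuous map $z\mapsto1_{g(z)M_z}\in L^1_{\rm loc}$ thus has a connected and countable range, and is constant. We may take $A(z)=J(z)g(z)^{-1}$. □

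It follows that the pairs $(z,A)$, with $A$ an embedding over $z$, form a principal $G$-bundle over $U$. We use standard facts on bundles from [19]. We also use the theorem that $\pi_{2j}(G)$ is finite for every Lie group $G$ and every $j\ge1$, see [18].

**Proposition 3.2.** *Let $m\ge2$.*

(a) *If $m$ is even, $L$ is a Lorentz cone.*

(b) *If $m$ is odd, then for every nonzero $x\in\operatorname{bd}L$ and every $y\in\operatorname{bd}B$ there is an embedding $A$ with $[Ax]=y$.*

(c) *For every $x\in\operatorname{int}L$ there is a compact set $Z_x\subseteq\operatorname{int}B$ such that each $y\in\operatorname{int}B\setminus Z_x$ equals $[Ax]$ for some embedding $A$.*

**Proof.** 1. Let $f:S^m\to S^m$ have nonzero degree, and let $F:S^m\times[0,1)\to\operatorname{int}B$ be continuous, with $\langle F(\theta,\tau),f(\theta)\rangle=\tau h(f(\theta))$. Then

$$\operatorname{int}B\setminus\operatorname{conv}F(S^m\times\{0\})\subseteq F(S^m\times[0,1)). \tag{2}$$

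Indeed, take $y$ in the set on the left. The map $F(\cdot,0)-y$ into $\mathbb R^{m+1}\setminus\{0\}$ has degree zero. For $\tau$ near $1$ we have $y\in\operatorname{int}(\tau B)$, so that $\langle F(\theta,\tau)-y,f(\theta)\rangle>0$ for all $\theta$. Then $F(\cdot,\tau)-y$ has the degree of $f$. Hence $F$ takes the value $y$.

2. Let $m$ be odd. Since $\pi_{m-1}(G)$ is finite, the homotopy sequence of the bundle gives a map $f:S^m\to S^m$ of nonzero degree such that $\theta\mapsto(f(\theta),0)$ lifts to the bundle. By homotopy lifting we obtain a continuous family of embeddings $A(\theta,\tau)$ over $(f(\theta),\tau h(f(\theta)))$, for $0\le\tau<1$. Now (c) follows from (2) with $F=[A(\cdot,\cdot)x]$.

For nonzero $x\in\operatorname{bd}L$, the point $[A(\theta,0)x]$ lies on $\operatorname{bd}B$ and is orthogonal to $f(\theta)$. As a function of $\theta$ it is therefore homotopic to $f$ in $\mathbb R^{m+1}\setminus\{0\}$, and so it covers $\operatorname{bd}B$. This proves (b).

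3. Let $m$ be even. As $U$ is simply connected, the bundle reduces to the identity component of $G$, and then to a maximal compact subgroup $H$ of that component. For the rest of the proof we use only embeddings from the reduced bundle. By averaging, $H$ fixes a point $x_*\in\operatorname{int}L$, a functional positive on $L\setminus\{0\}$, and an inner product on the kernel $V_0$ of this functional.

An embedding $A$ over $(\theta,0)$ identifies $V_0$ with $E(\theta,0)/\mathbb RAx_*\cong\theta^\perp$. Hence the tangent bundle of $S^m$ has a clutching map $\chi:S^{m-1}\to H$. If $H$ were not transitive on the unit sphere of $V_0$, then for a unit vector $v$ the map $\chi(\cdot)v$ would miss a point and be null-homotopic. This would give a tangent vector field on $S^m$ without zeros, which is impossible. So $H$ is transitive, and $\{v\in V_0:x_*+v\in L\}$ is a ball. This proves (a).

The point $[Ax_*]$ depends only on $z$, and continuously. Thus (2), with $f$ the identity, proves (c) for $x_*$.

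For general $x=c(x_*+v)\in\operatorname{int}L$, with $v\in V_0$, put $\rho(x)=|v|$. Let $Z_x$ be the union of $Z_{x_*}$ and the compact set of all points $[Ax']$, where $A$ lies over $S^m\times\{0\}$ and $\rho(x')\le\rho(x)$. Take $y\notin Z_x$. The hyperplanes through $y$ form a connected set, on which $\rho(A^{-1}(1,y))$ is well defined and continuous. This function vanishes somewhere, because $y\notin Z_{x_*}$. It exceeds $\rho(x)$ on the hyperplanes through $y$ with $p=0$. Hence it takes the value $\rho(x)$, and the transitivity of $H$ gives (c). □

## 4. Sections of dimension at least three

In this section $m\ge2$. Proposition 3.2 allows us to examine the model at points of our choice near $\operatorname{bd}B$.

**Proposition 4.1.** *$K$ is a Lorentz cone.*

**Proof.** A convex body is an ellipsoid if all its plane sections through an interior point are ellipses [6, §16]. It is therefore enough to show that $L$ is a Lorentz cone, and we may assume that $m$ is odd.

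Call a boundary ray of a cone *round* if the cone is contained in a Lorentz cone having that ray on its boundary. This property is invariant under linear isomorphisms and passes to admissible sections containing the ray. The ray of $K$ through a point of $B$ of largest norm is round. By Proposition 3.2(b), every boundary ray of $L$ is round. The same then holds for every admissible hyperplane section of $K$.

By Alexandrov's theorem, $\operatorname{bd}B$ has a point of second order differentiability. Take affine coordinates $(\xi,\eta)\in\mathbb R^m\times\mathbb R$ centred there, such that $B$ is locally given by

$$\eta\ge q(\xi)+o(|\xi|^2),$$

with $q$ a quadratic form. For $v\neq0$, the plane spanned by $(v,0)$ and $(0,1)$ lies in a hyperplane which meets $\operatorname{int}B$. By roundness, the section of $B$ by this plane lies on the convex side of a nondegenerate conic through the chosen point. Hence $q(v)>0$, and we may assume $q(\xi)=|\xi|^2$.

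In the corresponding homogeneous coordinates, let $K_\varepsilon$ be the image of $K$ under $(y_0,\xi,\eta)\mapsto(y_0,\xi/\sqrt\varepsilon,\eta/\varepsilon)$. As $\varepsilon\to0$, these cones converge to the Lorentz cone

$$K_0=\{y_0\eta\ge|\xi|^2,\ y_0\ge0,\ \eta\ge0\}.$$

That is, limits of points of $K_\varepsilon$ belong to $K_0$, and compact subsets of $\operatorname{int}K_0$ eventually lie in $K_\varepsilon$.

Fix $x\in\operatorname{int}L$ and put $w=(1,0,1)$. For small $\varepsilon$, Proposition 3.2(c) at the point $(0,\varepsilon)$ gives an injective linear map $A_\varepsilon$ with $A_\varepsilon x=w$ and $A_\varepsilon^{-1}(K_\varepsilon)=L$. Since $w\in\operatorname{int}K_0$ and $K_0$ contains no line, the bodies $(K_\varepsilon-w)\cap(w-K_\varepsilon)$ lie between two fixed balls about the origin. Their preimage under $A_\varepsilon$ is the fixed body $(L-x)\cap(x-L)$.

A subsequence of $A_\varepsilon$ therefore converges to an injective map $A$ with $Ax=w$, and

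$$A^{-1}(\operatorname{int}K_0)\subseteq L\subseteq A^{-1}(K_0).$$

Thus $L=A^{-1}(K_0)$ is a Lorentz cone. □

**Theorem 4.2.** *Under the assumptions of Section 3, if $k\ge3$ then $C$ is of quadratic type.*

**Proof.** Let $Q$ and $Q_0$ be Lorentz forms of $K$ and $L$. Consider the hyperbolic spaces $\mathbb H=K\cap[Q=1]$ and $\mathbb H_0=L\cap[Q_0=1]$, with distance $d$. Put $u=\log\varphi$ on $\mathbb H$ and $g=\log\psi$ on $\mathbb H_0$.

For an embedding $A$, the form $Q\circ A$ is a positive multiple of $Q_0$. Hence $A$ induces a distance preserving map $j:\mathbb H_0\to\mathbb H$ with

$$u\circ j=g+\text{const}. \tag{3}$$

Every totally geodesic hyperplane is the image of such a map. By Proposition 3.2(c), for each $x$ we can prescribe $j(x)$ arbitrarily outside a compact set.

If $d(y,y')=r$, then $e^ry-y'\in K$, so that $\varphi(y')\le e^r\varphi(y)$. Thus $u$ has a Lipschitz constant $\lambda\le1$, and by (3) this is also the Lipschitz constant of $g$. If $\lambda=0$, then $\varphi$ is a multiple of $\sqrt Q$ and we are done. Assume $\lambda>0$.

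1. By Alexandrov's theorem, $u$ has a second order Taylor expansion almost everywhere. Every point of $\mathbb H_0$ can be mapped to such a point, so $g$ has a second order expansion *everywhere*. In particular the concave function $\varphi$ is differentiable along every line in $\operatorname{int}K$, and hence is of class $C^1$.

A hyperplane through $y$ orthogonal to $\nabla u(y)$ shows that $g$ has a critical point $x_*$. Let $\kappa_1,\dots,\kappa_m$ be the eigenvalues of the Hessian of $g/\lambda$ at $x_*$.

We have $|\nabla u(j(x))|\ge|\nabla g(x)|$, and the right side can be arbitrarily close to $\lambda$. Consequently

$$|\nabla u(y)|\to\lambda\qquad\text{as }y\to\infty\text{ in }\mathbb H. \tag{4}$$

2. Fix $o\in\mathbb H$ and isometries $T_i$ of $\mathbb H$ with $T_io\to\infty$. A subsequence of the functions

$$u_i=\big(u\circ T_i-u(T_io)\big)/\lambda$$

converges locally uniformly to a $1$-Lipschitz function $v$. Passing to the limit in (3), we obtain for *every* $y\in\mathbb H$ a distance preserving map $j_y:\mathbb H_0\to\mathbb H$ with

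$$j_y(x_*)=y,\qquad v\circ j_y=g/\lambda+\text{const}. \tag{5}$$

By (4), $|\nabla u_i|\to1$ locally uniformly. Peano's theorem gives integral curves of $\nabla u_i/|\nabla u_i|$ through $y$, on time intervals which exhaust $\mathbb R$. A limit $\gamma$ of these curves is $1$-Lipschitz and satisfies $v(\gamma(t))=v(y)+t$. It is therefore a geodesic, and

$$v(y)+1-d(\cdot,\gamma(1))\le v\le v(y)-1+d(\cdot,\gamma(-1)),$$

with equality at $y$. Near $y$ the two outer functions have second derivatives bounded independently of $y$. So $v$ is locally semiconvex and semiconcave, hence locally $C^{1,1}$, and $|\nabla v|=1$.

3. Since $x_*$ is critical, (5) shows that $j_y(\mathbb H_0)$ is orthogonal to $\nabla v(y)$. Wherever $v$ is twice differentiable, its Hessian thus has the eigenvalues $\kappa_1,\dots,\kappa_m$ on $(\nabla v)^\perp$, and its second derivative along $\gamma$ is zero. Hence $\Delta v=\sum\kappa_i$ almost everywhere. As $v$ is locally $C^{1,1}$, this holds in the sense of distributions, and $v$ is smooth.

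The shape operator $S$ of every level set of $v$ now has the eigenvalues $\kappa_i$ at every point. Along the normal geodesics it satisfies the Riccati equation $S'+S^2=I$, so its eigenvalues solve $\kappa'=1-\kappa^2$. Being constant, they equal $\pm1$.

Both signs cannot occur. This is a case of Cartan's identity [7], and we recall the reason. On a level set, $\langle(\nabla_XS)Y,Z\rangle$ is symmetric in its three arguments by the Codazzi equation. It vanishes when $Y$ and $Z$ lie in the same eigenspace. Among three eigenvectors two share an eigenspace, so $\nabla S=0$. A plane spanned by eigenvectors for $1$ and $-1$ would then have sectional curvature $0$, whereas the Gauss equation gives $-2$.

4. Thus $S=\sigma I$, with $\sigma=\pm1$. The Hessian of $e^{\sigma v}$ is then $e^{\sigma v}$ times the metric. On a geodesic issuing from $y$ orthogonally to $\nabla v$, it follows that $e^{\sigma v}=e^{\sigma v(y)}\cosh r$. By (5),

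$$g(x)=g(x_*)+\beta\log\cosh d(x,x_*),\qquad\beta=\sigma\lambda .$$

Put $\alpha=(1-\beta)/2\in[0,1]$. Since $\cosh d(x,x_*)=Q_0(x,x_*)$, the gauge $\psi$ is a multiple of $Q_0^\alpha\,Q_0(\cdot,x_*)^\beta$.

On each admissible hyperplane, the function $\ell=(\varphi Q^{-\alpha})^{1/\beta}$ therefore agrees with a linear functional which is positive on the nonzero points of the cone. By Lemma 2.5, $\ell$ is linear, and it is positive on $K\setminus\{0\}$. □

## 5. Plane sections

Now let $k=2$, so that $B$ is a plane convex body. We take $L$ to be the positive quadrant. Since all plane sections of $K$ are equivalent, the shape of $B$ must be recovered from the gauge.

**Proposition 5.1.** *The gauge $\psi$ is isometric to $\psi_\alpha$ for some $\alpha\in[0,1]$.*

**Proof.** 1. Let $A$ be an embedding and $y\in A(\operatorname{int}L)$. Rotate the corresponding chord of $B$ about $[y]$ through half a turn. Joining finitely many of the families in Proposition 3.1, each multiplied by an element of $G$, we obtain a continuous path of embeddings $A_\tau$. It leads from $A$ to $A\sigma$, where $\sigma\in G$ exchanges the edges of $L$.

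The matrix $\sigma^2$ is scalar and preserves $M$, so it is the identity. Hence $\sigma$ has the form

$$\sigma_c(s,t)=(ct,s/c),\qquad c>0 .$$

After rescaling a coordinate, we may assume $\psi(s,t)=\psi(t,s)$.

2. Describe lines locally as $\eta=a+b\xi$, and let $A(a,b)$ be a Lipschitz family of embeddings. The point

$$w(\xi;a,b)=A(a,b)^{-1}(1,\xi,a+b\xi)$$

is affine in $\xi$, with Lipschitz coefficients. At a point $(a,b)$ where these are differentiable, $(\partial_b-\xi\partial_a)w$ has degree at most two in $\xi$. It can therefore be written as $W(w)$, with a homogeneous quadratic map $W=(W_1,W_2):V\to V$.

The value $\psi(w(\xi;a-\varepsilon\xi,b+\varepsilon))=\varphi(1,\xi,a+b\xi)$ does not depend on $\varepsilon$. Hence

$$\langle\nabla\psi,W\rangle=0 \tag{6}$$

on all rays of $\operatorname{int}L$ where $\psi$ is differentiable, that is, on all but countably many.

Suppose that $W=0$ for every family and at every point of differentiability. Then $w(\xi;\cdot,\cdot)$ is locally constant in the direction $(-\xi,1)$. In step 1 this means that $A_\tau^{-1}y$ is constant, so $\sigma$ fixes $A^{-1}y$. As $y$ is arbitrary, every $\sigma_c$ belongs to $G$. Then $\psi$ is a multiple of $\sqrt{st}$.

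3. Otherwise (6) holds with some $W\ne0$. Put

$$\omega(r)=r\,\frac{d}{dr}\log\psi(r,1).$$

Monotonicity and symmetry of $\psi$ give $0\le\omega\le1$ and $\omega(r)+\omega(1/r)=1$. Write $W_i$ for the polynomial $W_i(r,1)$. By Euler's identity, (6) becomes

$$\omega\,(rW_2-W_1)=rW_2 .$$

The factor $rW_2-W_1$ is not identically zero, since $W\neq0$. So $\omega$ agrees almost everywhere with a rational function, which we use in its place. Put $\alpha=\omega(0)$.

If $\alpha>0$, then $W_1$ vanishes at $r=0$. Also $\omega(\infty)=1-\alpha\ne1$, which forces $\deg W_2\le1$. Thus $\omega$ is a quotient of polynomials of degree at most one. Its values at $0,1,\infty$ are $\alpha,\frac12,1-\alpha$, whence

$$\omega(r)=\alpha+(1-2\alpha)\frac r{1+r}. \tag{7}$$

Integration shows that $\psi$ is a multiple of $\psi_\alpha$.

4. If $\alpha=0$, then $\omega(r)/r$ is bounded near $0$, so that $\psi(0,1)>0$. Normalize $\psi(0,1)=\psi(1,0)=1$. The function $\psi$ is continuous on $L$. Proposition 3.1, applied to the compact family of chords through $0$, shows that $\varphi$ is continuous and positive on $\{1\}\times B$.

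Take chords which meet $\operatorname{int}B$ and shrink to an exposed point of $B$, with endpoints $p_i,p_i'\in\{1\}\times B$. Then

$$\psi(1,1)=\varphi\Big(\frac{p_i}{\varphi(p_i)}+\frac{p_i'}{\varphi(p_i')}\Big)\longrightarrow2 .$$

The concave function $\psi(s,t)-s-t$ is nonnegative and vanishes at $(1,1)$. Hence $\psi=\psi_0$. □

For $\alpha=0,\frac12,\frac13$ a power of $\psi_\alpha$ is a form of degree $1,2,3$ respectively, and Lemma 2.5 will identify $C$. The other exponents need a further argument.

**Theorem 5.2.** *Under the assumptions of Section 3, if $k=2$ and $\psi=\psi_\alpha$ with $\alpha\notin\{0,\frac13,\frac12\}$, then $C$ is of quadratic type.*

**Proof.** Put $\beta=1-2\alpha$ and $(\alpha_1,\alpha_2,\alpha_3)=(\alpha,\alpha,\beta)$. These weights are nonzero, and $\alpha\ne\beta$.

Fix an admissible plane, and choose the base of $K$ so that the zero of $s+t$ in this plane is not at infinity. Choose coordinates in which the plane corresponds to $a=b=0$. For $(a,b)$ in a small rectangle about $(0,0)$, Proposition 3.1 gives

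$$\log\varphi(1,\xi,a+b\xi)=c+\sum_{i=1}^3\alpha_i\log|\xi-\xi_i|, \tag{8}$$

where $c$ and the three distinct numbers $\xi_i$ are Lipschitz functions of $(a,b)$.

The operator $\partial_b-\xi\partial_a$ annihilates the left side. For almost all $(a,b)$ we obtain an identity of rational functions of $\xi$:

$$\partial_bc-\xi\,\partial_ac+\sum\alpha_i\partial_a\xi_i-\sum\alpha_i\frac{\partial_b\xi_i-\xi_i\partial_a\xi_i}{\xi-\xi_i}=0 .$$

In particular $\partial_b\xi_i=\xi_i\partial_a\xi_i$. With $S_j=\sum\alpha_i\xi_i^{\,j}$, it follows that

$$\partial_ac=0,\qquad\partial_aS_1=-\partial_bc,\qquad j\,\partial_aS_{j+1}=(j+1)\,\partial_bS_j .$$

By induction, $\partial_a^{\,j+1}S_j=0$ in the sense of distributions. From now on let $b=0$. By continuity, $c$ is constant and $S_j$ is a polynomial in $a$ of degree at most $j$.

Write $\prod(\xi-\xi_i)=\xi^3+\pi_2\xi^2+\pi_1\xi+\pi_0$. Then

$$S_{j+3}+\pi_2S_{j+2}+\pi_1S_{j+1}+\pi_0S_j=0,\qquad j=0,1,2 .$$

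This system has determinant $\alpha^2\beta\prod_{i<l}(\xi_i-\xi_l)^2\ne0$. So the $\pi_i$ are rational functions of $a$, and the $\xi_i$ are branches of algebraic functions. Analytic continuation along loops in the complex $a$-plane permutes these branches and preserves every $S_j$. By the Vandermonde determinant it preserves the weights, and therefore fixes $\xi_3$. Hence $\xi_3$, $\xi_1+\xi_2$ and $\xi_1\xi_2$ are rational.

For $\{i,l,n\}=\{1,2,3\}$ and every $j\ge0$,

$$\alpha_i\,\xi_i^{\,j}(\xi_i-\xi_l)(\xi_i-\xi_n)=S_{j+2}-(\xi_l+\xi_n)S_{j+1}+\xi_l\xi_nS_j .$$

At a finite point, the order of a pole of the right side is bounded independently of $j$. At infinity, its order of growth is at most $j$ plus a constant. Letting $j\to\infty$, we see that $\xi_i$ is bounded near every finite point and is $O(|a|)$ at infinity. So $\xi_3$ and $\xi_1+\xi_2$ are affine in $a$, and $\xi_1\xi_2$ is a polynomial of degree at most two.

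By (8) there are a quadratic form $Q$ and a linear form $\ell$ such that $\varphi=Q^\alpha\ell^\beta$ near some $y\in\operatorname{int}K$, with $Q(y),\ell(y)>0$. In any plane through $y$ we then have, near $y$,

$$Q^\alpha\ell^\beta=(st)^\alpha(s+t)^\beta .$$

Compare the poles and residues of the logarithmic derivatives. Since $\alpha\neq\beta$, the form $Q$ is proportional to $st$ and $\ell$ is proportional to $s+t$. Hence $\varphi=Q^\alpha\ell^\beta$ on all of $\operatorname{int}K$, the form $Q$ vanishes on $\operatorname{bd}K$, and $\ell>0$ on $K\setminus\{0\}$. Finally, a conic which contains $\operatorname{bd}B$ is an ellipse, so $Q$ is a Lorentz form. □

## 6. The classification and continuous cogauges

We return to a real normed space of arbitrary dimension.

**Theorem 6.1.** *Let $C\subseteq X$ be a proper closed convex coradiant set with nonempty interior, and let $k$ be an integer with $2\le k<\dim X$. Then the following are equivalent:*

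(a) *$C$ is $k$-uniform;*

(b) *$C$ is a halfspace, or $C$ is of quadratic type, or $k=2$ and $C$ is of linear or cubic type.*

**Proof.** (b) ⇒ (a) is Proposition 2.3.

(a) ⇒ (b). By Lemma 2.4 we may assume that $K$ contains no line. Sections 3 to 5 apply to $C\cap Y$ for every admissible $Y$ of dimension $k+1$. By Theorem 4.2 or Proposition 5.1, the common section has a gauge of the form (1), with some exponent $\alpha$. Fix $e\in\operatorname{int}K$.

Let $k=2$ and $\alpha=0,\frac12$ or $\frac13$. By Lemma 2.5, the function $\varphi$, $\varphi^2$ or $\varphi^3$, respectively, extends to a continuous form on $X$. On every plane through $e$ this form is $s+t$, $st$ or $st(s+t)$, in coordinates for which the cone is the positive quadrant. Hence $C$ is of linear, quadratic or cubic type, respectively.

In all other cases every $C\cap Y$ is of quadratic type with exponent $\alpha$, by Theorems 4.2 and 5.2. On each plane through $e$, let $Q$ be the quadratic form which vanishes on the two boundary rays of the cone and has $Q(e)=1$. If $e\in Y$, then $Q|_Y$ is a Lorentz form of $K\cap Y$. Every plane lies in such a $Y$, so $Q$ is a quadratic form on $X$ by Lemma 2.5. It is continuous, since $0\le Q\le4$ on the neighbourhood $K\cap(2e-K)$ of $e$. Thus $Q$ is a Lorentz form with cone $K$.

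If $\alpha=\frac12$, then $\varphi=\varphi(e)\sqrt Q$. Otherwise $\ell=(\varphi Q^{-\alpha})^{1/(1-2\alpha)}$ extends, by Lemma 2.5, to an element of $X'$. It is positive on $K\setminus\{0\}$, because this holds in each $Y$. □

A *cogauge* of $C$ is a positively homogeneous function $F$ on $X$ with $C=[F\ge1]$. The sets which have a continuous superlinear cogauge are the *strongly shady* sets of [21, Theorem 3.6].

**Corollary 6.2.** *Let $C$ be strongly shady and $k$-uniform, with $2\le k<\dim X$. Then $C$ is a halfspace or is of quadratic type with exponent $1$. If $X$ has finite dimension, there are exactly two such sets up to isometry, namely the halfspace and*

$$\Big\{(x_0,x'):x_0\ge\tfrac12+\sqrt{\tfrac14+|x'|^2}\Big\}. \tag{9}$$

**Proof.** A continuous superlinear cogauge is Lipschitz, agrees with $\varphi$ on $\operatorname{int}K$, and is nonpositive outside $K$. So $\varphi$ vanishes to at least first order on $\operatorname{bd}K$. Among the sets of Theorem 6.1, this leaves only halfspaces and the exponent $1$.

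For $\alpha=1$ the gauge (1) defines the set (9). The continuous superlinear function

$$F(x)=\min_{|v|\le1}\big\{(1+|v|^2)x_0-2\langle v,x'\rangle\big\}$$

equals $x_0-|x'|^2/x_0$ on $\operatorname{int}K$ and $2(x_0-|x'|)\le0$ elsewhere. It is therefore a cogauge of (9). □

The gauge $\sqrt Q$ is recovered if uniformity is also required of the reverse polar $C^\oplus=\{\ell\in X':\ell\ge1\text{ on }C\}$.

**Corollary 6.3.** *Let $3\le k<\dim X<\infty$, and let $C$ be as in Theorem 6.1, with $K$ containing no line. Then $C$ and $C^\oplus$ are both $k$-uniform if and only if $K$ is the cone of a Lorentz form $Q$ and $\varphi_C=\sqrt Q$.*

**Proof.** By the reverse Cauchy–Schwarz inequality, the set with gauge $\sqrt Q$ is isometric to its reverse polar. This proves sufficiency.

Conversely, both sets are of quadratic type. Write the gauge of $C$ in the form (1). By rotational symmetry, the section of $C^\oplus$ by the $(x_0,x_1)$-plane is the reverse polar of the corresponding section of $C$. Hence the gauge $\psi^*$ polar to $\psi_\alpha$ is isometric to some $\psi_{\alpha'}$. This excludes $\alpha=0$, for which $\psi^*=\min(s,t)$ is not smooth.

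Suppose $\alpha\notin\{0,\frac12\}$, and let $w=(r,1)$. The gradient of $\psi^*$ at $\nabla\psi_\alpha(w)$ is $w/\psi_\alpha(w)$. The functions $\omega$ and $\omega^*$ attached to the two gauges as in Proposition 5.1 therefore satisfy $\omega^*(r^*)=\omega(r)$, where

$$r^*=\frac{\partial_s\psi_\alpha(w)}{\partial_t\psi_\alpha(w)}=\frac{\alpha+(1-\alpha)r}{r\,(1-\alpha+\alpha r)} .$$

By (7), both $\omega$ and $\omega^*$ are nonconstant fractional linear functions. So $r^*$ must be fractional linear in $r$. But the displayed function has degree two, a contradiction. □
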